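# Halpern Iterations with Oscillating Anchors and a Nonlinear Wiener–Wintner Theorem in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

We ask what Halpern type methods for generalized split feasibility problems compute when their anchors do not converge. Let $S$ be a nonexpansive self-mapping of a Hilbert space with a fixed point, and let the coefficients satisfy Wittmann's conditions. If the anchors are relatively compact and their weighted Fourier–Bohr means exist, we prove that the iterates are asymptotic in norm to the almost periodic orbit of $S$ nearest to the anchors in mean square. In dimension at least two, existence of the means is also necessary for this to hold for every $S$. For the split feasibility schemes with relatively compact anchors, we locate the step sizes at which the oscillation disappears and prove strong convergence theorems without convergence of the anchors. As an application, we obtain a nonlinear Wiener–Wintner theorem: for integrable, ergodic stationary anchors and coefficients $1/n$, one null set serves for all $S$.

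*Keywords:* Nonexpansive mapping, Halpern iteration, split feasibility problem, almost periodic orbit, Hartman sequence, Wiener–Wintner theorem

*2020 Mathematics Subject Classification:* 47H09, 47H25, 47J26, 37A30

## 1. Introduction

Let $S$ be a nonexpansive mapping of a real Hilbert space $H$ into itself, with nonempty fixed point set $F(S)$. Given $x_0\in H$, coefficients $\alpha_n\in(0,1]$ and *anchors* $u_n\in H$, Halpern's iteration [12] is

$$x_n=\alpha_nu_n+(1-\alpha_n)Sx_{n-1},\qquad n\in\mathbb N. \tag{1}$$

For a constant anchor $\bar u$, Wittmann [19] proved strong convergence to the metric projection $P_{F(S)}\bar u$ under the conditions

$$\lim_{n\to\infty}\alpha_n=0,\qquad \sum_{n=1}^\infty\alpha_n=\infty, \tag{2}$$

$$\sum_{n=1}^\infty|\alpha_{n+1}-\alpha_n|<\infty. \tag{3}$$

Now let $H_1,H_2$ be real Hilbert spaces. Let $B$ be a maximal monotone operator on $H_1$ with resolvents $J_\lambda$, let $T:H_2\to H_2$ be nonexpansive, and let $A:H_1\to H_2$ be bounded, linear and nonzero. The *generalized split feasibility problem* [16], which extends the problem of Censor and Elfving [7], asks for a point of $\Omega=B^{-1}0\cap A^{-1}F(T)$. We always assume $\Omega\ne\emptyset$ and put

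$$S_\lambda=J_\lambda(I-\lambda A^*(I-T)A),\qquad \lambda_*=1/\|A\|^2 .$$

For step sizes $0<a\le\lambda_n\le\lambda_*$, Akashi, Kimura and Takahashi [1] studied, up to a shift of the index, the schemes

$$x_n=\alpha_nu_n+(1-\alpha_n)S_{\lambda_n}x_{n-1}, \tag{4}$$

$$x_n=\beta_nx_{n-1}+(1-\beta_n)\big(\alpha_nu_n+(1-\alpha_n)S_{\lambda_n}x_{n-1}\big), \tag{5}$$

together with a shrinking projection method. Under suitable conditions on the parameters, all three converge to $P_\Omega\bar u$ when $u_n\to\bar u$. For (4), the conditions are (2), (3) and $\sum_n|\lambda_{n+1}-\lambda_n|<\infty$.

A moving anchor can be read as an error $\alpha_n(u_n-\bar u)$. The usual theory admits errors that are summable or $o(\alpha_n)$; see [4, 20]. Stochastic versions control the noise by variance reduction or martingale estimates; see [5, 8]. In these results the perturbation leaves no trace in the limit. More is known for linear mappings. If $S$ is unitary, $\alpha_n=1/n$ and $u_k=c_kv$, then $S^{-n}x_n$ is a modulated ergodic average. For bounded weights $c_k$, it converges whenever their Fourier–Bohr means exist; see [3, 11]. This rests on the spectral theorem for $S$, and we know of no counterpart for the nonlinear iteration (1).

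In this paper we supply one. Under (2) and (3), for relatively compact anchors whose weighted Fourier–Bohr means exist, we show that (1) computes the projection of the *sequence* of anchors onto the set of *almost periodic orbits* of $S$. The main step applies the spectral theorem to the shift acting on the rows of the Gram matrix of the iterates. It requires no compactness of $S$ and no uniformity in the frequency.

For (4) with such anchors, we identify the limit orbit whenever $(1-\lambda_n/\lambda_*)/\alpha_n$ has a limit in $[0,\infty]$. Oscillation can survive exactly when this limit is finite. We also extend both Halpern type theorems of [1] to nonconvergent anchors and remove the bounded variation of $\{\lambda_n\}$. Finally, we derive a pointwise ergodic theorem that contains the Wiener–Wintner theorem [18] and Wittmann's theorem for $\alpha_n=1/n$.

## 2. Preliminaries

Condition (2) is assumed throughout, and (3) only where stated. We refer to [15] for basic facts on projections and resolvents, and for the demiclosedness of $I-S$. Put

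$$q_{n,k}=\prod_{j=k+1}^n(1-\alpha_j),\qquad M_n(b_k)=\sum_{k=1}^n\alpha_kq_{n,k}b_k .$$

We have $\alpha_kq_{n,k}=q_{n,k}-q_{n,k-1}$, and $q_{n,k}\to0$ for each fixed $k$. Thus the means $M_n$ preserve limits. For $\alpha_n=1/n$ they are the Cesàro means.

Suppose that $v_n=\alpha_nw_n+(1-\alpha_n)v_n'$ with $\|v_n'\|\le\|v_{n-1}\|$. Induction and the inequality $\|x+y\|^2\le\|x\|^2+2\langle y,x+y\rangle$ give

$$\|v_n\|\le q_{n,0}\|v_0\|+M_n(\|w_k\|),\qquad \|v_n\|^2\le q_{n,0}\|v_0\|^2+2M_n(\langle w_k,v_k\rangle). \tag{6}$$

If (3) holds, then

$$\sum_{k=1}^{n-1}|\alpha_{k+1}q_{n,k+1}-\alpha_kq_{n,k}|\le\sum_{k=1}^{n-1}q_{n,k+1}\big(|\alpha_{k+1}-\alpha_k|+\alpha_k\alpha_{k+1}\big)\to0 .$$

Summation by parts then shows that, for every bounded $\{b_k\}$,

$$M_n(b_{k+1}-b_k)\to0. \tag{7}$$

An *associated mean* is a functional $\mu_k(b_k)=\lim_{n\to\mathcal U}M_n(b_k)$ on $\ell^\infty$, where $\mathcal U$ is a free ultrafilter. For bounded sequences in $H$, the limit is taken weakly. For each bounded real sequence, $\limsup_nM_n(b_k)$ is the value of some associated mean. Under (3), associated means are shift invariant by (7).

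Call a nonnegative sequence $\{e_k\}$ *light* if $\sup_n\sum_{k=1}^nq_{n,k}e_k<\infty$. Light sequences are bounded, and $\{\alpha_k\}$ is light. Lightness is preserved by sums, positive multiples, passage to a smaller nonnegative sequence, and changes of finitely many terms.

**Lemma 2.1.** *Let $\{e_k\}$ be light and let $\{s_k\}$ be a bounded real sequence.*

(i) *If $t_k\to0$, then $\sum_{k=1}^nq_{n,k}t_ke_k\to0$. In particular, $M_n(e_k)\to0$.*

(ii) *If $0\le e_k'\le s_{k-1}-s_k+e_k$, then $\{e_k'\}$ is light. In particular, if $s_k-s_{k-1}\le e_k$, then $\{|s_k-s_{k-1}|\}$ is light.*

(iii) *Let $\{\xi_k\}$ and $\{h_k\}$ be bounded sequences in a Hilbert space. If $M_n(\xi_k)\to0$ and $\{\|h_k-h_{k-1}\|\}$ is light, then $M_n(\langle\xi_k,h_k\rangle)\to0$.*

**Proof.** For (i), the terms with $k\le m$ tend to zero, and the others contribute at most a constant times $\sup_{k>m}|t_k|$. For (ii), note that

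$$\sum_{k=1}^nq_{n,k}(s_{k-1}-s_k)=q_{n,0}s_0+M_n(s_{k-1})-s_n$$

is bounded. In the particular case, use $|s_k-s_{k-1}|\le s_{k-1}-s_k+2e_k$.

For (iii), put $m_0=0$ and $m_n=M_n(\xi_k)$. Since $\alpha_kq_{n,k}\xi_k=q_{n,k}m_k-q_{n,k-1}m_{k-1}$, we have

$$M_n(\langle\xi_k,h_k\rangle)=\langle m_n,h_n\rangle-\sum_{k=1}^nq_{n,k-1}\langle m_{k-1},h_k-h_{k-1}\rangle .$$

Now apply (i) and $q_{n,k-1}\le q_{n,k}$. □

A sequence $u=\{u_k\}$ in $H$ is a *Hartman sequence* (for the means $M_n$) if $\sup_nM_n(\|u_k\|)<\infty$ and the Fourier–Bohr mean

$$\hat u(\theta)=\lim_{n\to\infty}M_n(e^{-ik\theta}u_k)$$

exists in the norm of the complexification for every $\theta\in\mathbb T=\mathbb R/2\pi\mathbb Z$. It is *nonresonant* if, in addition, $\hat u(\theta)=0$ for all $\theta\ne0$.

A *trigonometric polynomial* is a finite sum of sequences $(\cos k\theta)v+(\sin k\theta)v'$ with $v,v'\in H$. A sequence $z=\{z_k\}_{k\in\mathbb Z}$ is *almost periodic* if it is a uniform limit of trigonometric polynomials. Its range is then relatively compact. For a Hartman sequence $u$ and an almost periodic $z$, uniform approximation shows that

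$$[u,z]=\lim_{n\to\infty}M_n(\langle u_k,z_k\rangle)$$

exists, and $|[u,z]|\le\|z\|_\infty\limsup_nM_n(\|u_k\|)$. Under (3), we get $M_n(e^{ik\theta})\to0$ for $\theta\ne0$ from (7), so almost periodic sequences are Hartman sequences.

Let $\mathcal O(S)$ be the set of almost periodic sequences $z$ with $z_k=Sz_{k-1}$ for all $k\in\mathbb Z$. We identify $F(S)$ with its constant members. A monotone real almost periodic sequence is constant, because it has positive $\varepsilon$-periods for every $\varepsilon>0$. Hence

$$\|z_k-z_k'\|=\|z-z'\|_\infty\qquad(z,z'\in\mathcal O(S),\ k\in\mathbb Z). \tag{8}$$

This rigidity is classical; compare Dafermos and Slemrod [9].

**Lemma 2.2.** *Assume (3). Let $S:H\to H$ be nonexpansive with $F(S)\ne\emptyset$, and let $u$ be a Hartman sequence. Then $\mathcal O(S)$ is convex and complete in the supremum norm, and $\Phi(z)=[z,z]-2[u,z]$ has a unique minimizer $z=\Pi_Su$ on it. This minimizer is characterized by*

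$$[u-z,z'-z]\le0,\qquad\forall z'\in\mathcal O(S). \tag{9}$$

*For any other Hartman sequence $u'$,*

$$\|\Pi_Su-\Pi_Su'\|_\infty\le\limsup_{n\to\infty}M_n(\|u_k-u_k'\|). \tag{10}$$

**Proof.** Completeness is clear. Let $z,z'\in\mathcal O(S)$, $r=\|z-z'\|_\infty$ and $y=(1-t)z+tz'$ with $t\in[0,1]$. Then $\|Sy_{k-1}-z_k\|\le tr$ and $\|Sy_{k-1}-z'_k\|\le(1-t)r$. By (8) and strict convexity, $Sy_{k-1}=y_k$. So $\mathcal O(S)$ is convex.

From (8) we also obtain

$$\Phi(z')=\Phi(z)+r^2-2[u-z,z'-z],\qquad \Phi\Big(\frac{z+z'}2\Big)=\frac{\Phi(z)+\Phi(z')}2-\frac{r^2}4 .$$

By the first identity, $\Phi$ is continuous and bounded below, and its minimizers are characterized by (9). By the second, minimizing sequences are Cauchy and the minimizer is unique. Finally, for $z=\Pi_Su$ and $z'=\Pi_Su'$, adding the two inequalities (9) gives $r^2\le[u-u',z-z']$. This implies (10). □

For bounded $u$, we have $\limsup_nM_n(\|u_k-z_k\|^2)=\limsup_nM_n(\|u_k\|^2)+\Phi(z)$. Thus $\Pi_Su$ is the almost periodic orbit nearest to $u$ in mean square.

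The next lemma is the usual construction of Bochner–Fejér kernels.

**Lemma 2.3.** *Let $\Theta\subset\mathbb T$ be finite and let $\eta>0$. There is a nonnegative trigonometric polynomial $\kappa_k=\sum_\theta\hat\kappa(\theta)e^{ik\theta}$ with $\hat\kappa(0)=1$, $0\le\hat\kappa\le1$, and $\hat\kappa\ge1-\eta$ on $\Theta$.*

**Proof.** The group generated by $\Theta$ is the product of a finite group and some $\mathbb Z^r$. Let $E$ be the product of the finite group and a large cube. Then $\kappa_k=|E|^{-1}|\sum_{\varphi\in E}e^{ik\varphi}|^2$ has coefficients $\hat\kappa(\theta)=|E\cap(E+\theta)|/|E|$, which have the required properties. □

Given $S$ and a sequence $\{x_k\}_{k\ge0}$, we write from now on

$$d_k=\|x_k-Sx_{k-1}\|,\qquad \rho_k=\|x_k-Sx_k\| .$$

The triangle inequality gives $\rho_k\le d_k+\|x_k-x_{k-1}\|\le\rho_{k-1}+2d_k$. The following lemma adapts the invariant mean argument of Takahashi [14], who used it to produce fixed points; see also [13].

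**Lemma 2.4.** *Assume (3). Let $S:H\to H$ be nonexpansive, let $\{x_k\}$ be bounded, and let $\mu$ be an associated mean with $\mu_k(d_k)=0$. If $\kappa$ is a nonnegative trigonometric polynomial with $\hat\kappa(0)=1$, then $z_m=\mu_l(\kappa_{l-m}x_l)$, $m\in\mathbb Z$, belongs to $\mathcal O(S)$. In particular, $\mu_k(x_k)\in F(S)$.*

**Proof.** Both $z_m$ and $r_m=\mu_l(\kappa_{l-m}\|x_l\|^2)-\|z_m\|^2$ are trigonometric polynomials in $m$, and

$$\phi_m(y):=\mu_l(\kappa_{l-m}\|x_l-y\|^2)=\|y-z_m\|^2+r_m .$$

From $\mu_k(d_k)=0$ and shift invariance, we get

$$\phi_m(Sy)=\mu_l(\kappa_{l-m}\|Sx_{l-1}-Sy\|^2)\le\phi_{m-1}(y).$$

Taking $y=z_{m-1}$ gives $\|Sz_{m-1}-z_m\|^2+r_m\le r_{m-1}$. So $\{r_m\}$ is nonincreasing, hence constant, and $Sz_{m-1}=z_m$. The last assertion is the case $\kappa=1$. □

We also use two facts from [16], recalled in [1, Lemmas 2.4 and 2.5]. The operator $G=A^*(I-T)A$ satisfies $\langle x-y,Gx-Gy\rangle\ge\frac{\lambda_*}2\|Gx-Gy\|^2$, and $F(S_\lambda)=\Omega$ for all $\lambda>0$. In particular, $S_\lambda$ is nonexpansive for $0<\lambda\le\lambda_*$.

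**Lemma 2.5.** *Let $S=S_{\lambda_*}$, $0<\lambda\le\lambda_*$ and $\delta=1-\lambda/\lambda_*$. For $x\in H_1$, $p\in\Omega$ and $z\in\mathcal O(S)$, we have:*

(i) *$\|S_\lambda x-Sx\|\le\delta\|x-Sx\|$, and hence $(\lambda/\lambda_*)\|x-Sx\|\le\|x-S_\lambda x\|\le2\|x-Sx\|$;*

(ii) *$\|S_\lambda x-p\|^2\le\|x-p\|^2-\delta\|x-S_\lambda x\|^2$;*

(iii) *$S_\lambda z_{k-1}=z_k+\delta(z_{k-1}-z_k)$.*

**Proof.** Let $J'_\lambda$ be the resolvent of the maximal monotone operator $y\mapsto By+Gx$. Then $S_\lambda x=J'_\lambda x$, so (i) is the standard inequality $\|J'_\lambda x-J'_{\lambda_*}x\|\le\delta\|x-J'_{\lambda_*}x\|$.

Since $J_\lambda$ is firmly nonexpansive, $J_\lambda p=p$ and $Gp=0$, we have

$$\|S_\lambda x-p\|^2\le\|x-p\|^2-\frac{\delta}{1-\delta}\|\lambda Gx\|^2-\|x-\lambda Gx-S_\lambda x\|^2. \tag{11}$$

Now (ii) follows from $\delta\|v+w\|^2\le\frac\delta{1-\delta}\|v\|^2+\|w\|^2$.

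By (8), $\|z_k-p\|$ is constant. So (11) with $\lambda=\lambda_*$ gives $z_k=z_{k-1}-\lambda_*Gz_{k-1}$, and therefore $z_k=J_{\lambda_*}z_k$, for all $k$. It follows that $z_{k-1}-\lambda Gz_{k-1}=z_k+\delta(z_{k-1}-z_k)$. This point lies in the convex set $B^{-1}0=F(J_\lambda)$, which proves (iii). □

## 3. Main results

We begin with the key estimate. It says that a Hartman sequence with small Fourier–Bohr means has small correlation with an approximate orbit. The cut-off $\chi_k$ is needed only to handle arbitrary step sizes in Theorem 3.6.

**Lemma 3.1.** *Assume (3). Let $S:H\to H$ be nonexpansive with $S0=0$. Let $\|x_k\|\le R$ and $\chi_k\in[0,1]$ for $k\ge0$, and suppose that $\{|\chi_k-\chi_{k-1}|\}$ and $\{\chi_{k-1}d_k\}$ are light. Then, for every bounded real Hartman sequence $c$ and every associated mean $\mu$,*

$$\|\mu_k(c_k\chi_kx_k)\|^2\le R^2\|c\|_\infty\sup_{\theta\in\mathbb T}|\hat c(\theta)| .$$

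**Proof.** We first show that the Gram matrix is almost monotone along its diagonals. Inequalities of this kind are familiar in nonlinear ergodic theory; see [6]. Put

$$b_k=\tfrac12(\|x_{k-1}\|^2-\|x_k\|^2)+2Rd_k .$$

Since $\|x_k\|\le\|x_{k-1}\|+d_k$, we have $b_k\ge0$. Since $\|x_k-x_l\|\le\|x_{k-1}-x_{l-1}\|+d_k+d_l$, we have

$$\|x_k-x_l\|^2\le\|x_{k-1}-x_{l-1}\|^2+4R(d_k+d_l).$$

Expanding gives $\langle x_k,x_l\rangle\ge\langle x_{k-1},x_{l-1}\rangle-b_k-b_l$. With $v_k=\chi_kx_k$ and $e_k=\chi_{k-1}b_k+R^2|\chi_k-\chi_{k-1}|$, it follows that

$$\langle v_k,v_l\rangle\ge\langle v_{k-1},v_{l-1}\rangle-e_k-e_l,\qquad k,l\in\mathbb N. \tag{12}$$

The sequence $\{e_k\}$ is light by Lemma 2.1(ii), because

$$e_k\le\tfrac12\big(\chi_{k-1}\|x_{k-1}\|^2-\chi_k\|x_k\|^2\big)+2R\chi_{k-1}d_k+2R^2|\chi_k-\chi_{k-1}| .$$

For $f,g\in\ell^\infty$, put $\|f\|_1=\mu_l(|f(l)|)$, $(f,g)=\mu_l(f(l)g(l))$ and $\|f\|_2=(f,f)^{1/2}$. Let $\mathcal L$ be the Hilbert space obtained by factoring out null vectors and completing. The shift $(\tau f)(l)=f(l+1)$ induces a surjective isometry of $\mathcal L$.

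Define $h_k\in\ell^\infty$ by $h_k(l)=\langle v_k,v_{k+l}\rangle$, so that $\|h_k\|_\infty\le R^2$. By (12),

$$|h_k(l)-h_{k-1}(l)|\le h_k(l)-h_{k-1}(l)+2e_k+2e_{k+l}.$$

Lemma 2.1(i) gives $\mu_l(e_{k+l})=0$. Hence

$$\|h_k-h_{k-1}\|_1\le\mu_l(h_k(l))-\mu_l(h_{k-1}(l))+2e_k,$$

and $\{\|h_k-h_{k-1}\|_1\}$ is light by Lemma 2.1(ii).

Next we pass from $\|\cdot\|_1$ to $\|\cdot\|_2$. Fix $\varepsilon>0$ and put $g_0=h_0$. Let $g_k=g_{k-1}$ if $\|h_k-g_{k-1}\|_2\le\varepsilon$, and let $g_k=h_k$ otherwise. Then $\|h_k-g_k\|_2\le\varepsilon$. With $s_k=\|h_k-g_k\|_1$, we have in both cases

$$\|g_k-g_{k-1}\|_1\le s_{k-1}-s_k+\|h_k-h_{k-1}\|_1,$$

$$\varepsilon\|g_k-g_{k-1}\|_2\le\|g_k-g_{k-1}\|_2^2\le2R^2\|g_k-g_{k-1}\|_1 .$$

Therefore $\{\|g_k-g_{k-1}\|_2\}$ is light.

Let $\nu$ be the spectral measure of $c$ for the unitary operator $\tau$ on the complexification of $\mathcal L$. The vector $M_n(c_k\tau^kc)$ corresponds in $L^2(\nu)$ to the function $\theta\mapsto M_n(c_ke^{ik\theta})$. These functions are uniformly bounded and converge pointwise to $\hat c(-\theta)$. By dominated convergence, $M_n(c_k\tau^kc)$ converges to some $\zeta\in\mathcal L$ with

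$$\|\zeta\|_2\le\|c\|_\infty\sup_\theta|\hat c(\theta)| .$$

The sequence $\xi_k=c_k\tau^kc-\zeta$ is bounded in $\mathcal L$, and $M_n(\xi_k)\to0$. Lemma 2.1(iii) gives $\mu_k((\xi_k,g_k))=0$. Since $\varepsilon$ is arbitrary, $\mu_k((\xi_k,h_k))=0$.

Finally, let $y=\mu_k(c_kv_k)$. By shift invariance, $\langle v_k,y\rangle=\mu_l(c_{k+l}\langle v_k,v_{k+l}\rangle)=(\tau^kc,h_k)$. Thus

$$\|y\|^2=\mu_k\big((c_k\tau^kc,h_k)\big)=\mu_k\big((\zeta,h_k)\big)\le R^2\|\zeta\|_2,$$

as required. □

**Lemma 3.2.** *Assume (3). Let $S:H\to H$ be nonexpansive with $S0=0$, and let $\{x_k\}$ be a bounded sequence for which $\{d_k\}$ is light. Then every relatively compact Hartman sequence $w$ satisfies*

$$\limsup_{n\to\infty}M_n(\langle w_k,x_k\rangle)\le\sup_{z\in\mathcal O(S)}[w,z].$$

**Proof.** Choose an associated mean $\mu$ that realizes the left side. Let $\|x_k\|\le R$ and $\|w_k\|\le W$, with $W\ge1$. Given $\varepsilon>0$, take an orthogonal projection $P$ of finite rank with $\sup_k\|w_k-Pw_k\|\le\varepsilon$. Let $f_1,\dots,f_N$ be an orthonormal basis of its range, and put $c^j_k=\langle w_k,f_j\rangle$.

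Let $\eta>0$. The sequences $\{e^{ik\theta}\}$ are orthonormal for $\mu$. By Bessel's inequality, the set $\Theta=\{\theta:\max_j|\widehat{c^j}(\theta)|\ge\eta\}$ is finite. Take $\kappa$ from Lemma 2.3 and put $z_m=\mu_l(\kappa_{l-m}x_l)$. Then $\|z_m\|\le R$, and $z\in\mathcal O(S)$ by Lemmas 2.1(i) and 2.4.

Fix $j$, write $c=c^j$, and put

$$b_l=\mu_m(\kappa_{l-m}c_m)=\sum_\theta\hat\kappa(\theta)\hat c(\theta)e^{il\theta}.$$

The real Hartman sequence $c-b$ is bounded by $2W$. Its Fourier–Bohr means $(1-\hat\kappa)\hat c$ are bounded by $W\eta$, both on $\Theta$ and off $\Theta$. The kernel $\kappa_{l-m}$ is a finite sum of products of a function of $l$ and a function of $m$. We may therefore interchange the two means and obtain $\mu_m(c_mz_m)=\mu_l(b_lx_l)$. Lemma 3.1 with $\chi_k=1$ now yields

$$\|\mu_k(c_k(x_k-z_k))\|=\|\mu_k((c_k-b_k)x_k)\|\le RW\sqrt{2\eta}.$$

Summing over $j$, we get

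$$\mu_k(\langle w_k,x_k\rangle)\le[w,z]+NRW\sqrt{2\eta}+2R\varepsilon .$$

Bound $[w,z]$ by the supremum, let $\eta\to0$, and then let $\varepsilon\to0$. □

We can now prove the principal theorem.

**Theorem 3.3.** *Let $S:H\to H$ be nonexpansive with $F(S)\ne\emptyset$. Let $\{\alpha_n\}$ satisfy (2) and (3), and let $u=\{u_n\}$ be a relatively compact Hartman sequence. Then, for every $x_0\in H$, the sequence generated by (1) satisfies*

$$\lim_{n\to\infty}\|x_n-z_n\|=0,\qquad\text{where } z=\Pi_Su .$$

**Proof.** After a translation we may assume $S0=0$. By (6), $\{x_n\}$ is bounded. Hence $d_n=O(\alpha_n)$, and $\{d_n\}$ is light. The sequence $w=u-z$ is a relatively compact Hartman sequence. By Lemma 3.2 and (9),

$$\limsup_{n\to\infty}M_n(\langle w_k,x_k-z_k\rangle)\le\sup_{z'\in\mathcal O(S)}[w,z'-z]\le0 .$$

Since $x_n-z_n=\alpha_nw_n+(1-\alpha_n)(Sx_{n-1}-Sz_{n-1})$, the second inequality of (6) finishes the proof. □

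Next we treat (4) with step sizes close to their upper bound.

**Theorem 3.4.** *Let $\{\alpha_n\}$ satisfy (2) and (3), and let $u$ be a relatively compact Hartman sequence in $H_1$. Let $0<\lambda_n\le\lambda_*$, put $\delta_n=1-\lambda_n/\lambda_*$, and suppose that $\delta_n/\alpha_n\to\gamma\in[0,\infty)$. Write $S=S_{\lambda_*}$ and $z^-_k=z_{k-1}$. Then exactly one $z\in\mathcal O(S)$ satisfies*

$$[u-z+\gamma(z^--z),\,z'-z]\le0,\qquad\forall z'\in\mathcal O(S), \tag{13}$$

*and every sequence generated by (4) satisfies $\|x_n-z_n\|\to0$.*

**Proof.** By (9), condition (13) says that $z$ is a fixed point of

$$z\mapsto\Pi_S\big((u+\gamma z^-)/(1+\gamma)\big).$$

By (10), this mapping is a contraction of the complete space $\mathcal O(S)$ with constant $\gamma/(1+\gamma)$. So $z$ exists and is unique.

The sequence $\{x_n\}$ is bounded by (6), and Lemma 2.5(i) gives $d_n=O(\alpha_n+\delta_n)=O(\alpha_n)$. Put $w=u-z+\gamma(z^--z)$. As in the previous proof, Lemma 3.2 (after a translation) and (13) give $\limsup_nM_n(\langle w_k,x_k-z_k\rangle)\le0$. By Lemma 2.5(iii),

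$$x_n-z_n=\alpha_n(w_n+o(1))+(1-\alpha_n)(S_{\lambda_n}x_{n-1}-S_{\lambda_n}z_{n-1}).$$

The conclusion follows from (6). □

For example, let $H_1=H_2=\mathbb C$, $A=I$, $B=0$, $Tx=e^{i\theta}x$ and $u_n=e^{in\theta}$, with $\theta\ne0$ in $\mathbb T$. Then

$$z_n=\frac{e^{in\theta}}{1+\gamma(1-e^{-i\theta})}.$$

So oscillation can persist for every finite $\gamma$. The next lemma gives two situations in which it cannot.

**Lemma 3.5.** *Let $S:H\to H$ be nonexpansive with $F(S)\ne\emptyset$. Let $u$ be relatively compact with $M_n(u_k)\to\bar u$. Suppose that $x_n=\alpha_nu_n+(1-\alpha_n)y_n$, where $\|y_n-p\|\le\|x_{n-1}-p\|$ for all $p\in F(S)$. Assume one of the following:*

(a) *$M_n(\rho_k^2)\to0$;*

(b) *(3) holds, $u$ is nonresonant, and $\{d_k(\rho_{k-1}+d_k)\}$ is light.*

*Then $x_n\to P_{F(S)}\bar u$.*

**Proof.** Translate so that $P_{F(S)}\bar u=0$. By (6), $\{x_n\}$ is bounded, and it suffices to prove $\mu_k(\langle u_k,x_k\rangle)\le0$ for each associated mean $\mu$.

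We first check that $\bar x=\mu_k(x_k)$ is a fixed point. In case (a), this follows from

$$\mu_k(\|x_k-\bar x\|^2)+\|\bar x-S\bar x\|^2=\mu_k(\|x_k-S\bar x\|^2)=\mu_k(\|Sx_k-S\bar x\|^2)\le\mu_k(\|x_k-\bar x\|^2).$$

In case (b), we have $\mu_k(d_k)^2\le\mu_k(d_k^2)=0$, so Lemma 2.4 applies. Hence $\langle\bar u,\bar x\rangle\le0$.

It remains to prove $\mu_k(\langle u_k-\bar u,x_k\rangle)=0$. Fix $f\in H$, and put $c_k=\langle u_k-\bar u,f\rangle$ and $y=\mu_k(c_kx_k)$. By finite rank approximation of $\{u_k-\bar u\}$, it is enough to show that $y=0$.

For $p\in F(S)$, we have $\|x_k-p\|^2-\|x_{k-1}-p\|^2\le\alpha_k\|u_k-p\|^2$. Apply Lemma 2.1(ii) for $p$ and for the fixed point $0$. It follows that $\{|\langle x_k-x_{k-1},p\rangle|\}$ is light. Since $M_n(c_k)\to0$, Lemma 2.1(iii) gives $\langle y,p\rangle=0$ for every $p\in F(S)$.

Let $\varepsilon>0$. There is $\eta>0$ such that $\rho_k\le\eta$ implies $|\langle x_k,y\rangle|\le\varepsilon$. Otherwise, demiclosedness would give a weak limit $p\in F(S)$ with $|\langle p,y\rangle|\ge\varepsilon$. Put $\chi_k=\min\{1,\rho_k^2/\eta^2\}$.

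We claim that $\mu_k(c_k\chi_kx_k)=0$. In case (a), this holds because $\mu_k(\chi_k)=0$. In case (b), we have $\rho_k^2-\rho_{k-1}^2\le4d_k(\rho_{k-1}+d_k)$, so $\{|\chi_k-\chi_{k-1}|\}$ is light by Lemma 2.1(ii). Also $\chi_{k-1}d_k\le\rho_{k-1}d_k/\eta$, and $\hat c$ vanishes identically. The claim thus follows from Lemma 3.1. Consequently,

$$\|y\|^2=\mu_k\big(c_k(1-\chi_k)\langle x_k,y\rangle\big)\le\varepsilon\|c\|_\infty .$$

Since $\varepsilon$ is arbitrary, $y=0$. □

Under (3), convergent sequences are nonresonant. The next two theorems therefore contain Theorems 3.1 and 3.2 of [1].

**Theorem 3.6.** *Let $\{\alpha_n\}$ satisfy (2), let $0<a\le\lambda_n\le\lambda_*$, and let $u$ be a relatively compact sequence in $H_1$ with $M_n(u_k)\to\bar u$. Assume one of the following:*

(i) *$(1-\lambda_n/\lambda_*)/\alpha_n\to\infty$;*

(ii) *(3) holds and $u$ is nonresonant.*

*Then every sequence generated by (4) converges strongly to $P_\Omega\bar u$.*

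**Proof.** Put $S=S_{\lambda_*}$ and $\delta_n=1-\lambda_n/\lambda_*$, and let $p\in\Omega$. The sequence $\{x_n\}$ is bounded by (6). Lemma 2.5 gives

$$(a/\lambda_*)^2\delta_n\rho_{n-1}^2\le\|x_{n-1}-p\|^2-\|x_n-p\|^2+O(\alpha_n),\qquad d_n\le\delta_n\rho_{n-1}+O(\alpha_n).$$

Thus $\{\delta_n\rho_{n-1}^2\}$ is light, and so is $\{d_n(\rho_{n-1}+d_n)\}$. In case (ii), Lemma 3.5(b) applies. In case (i), Lemma 2.1(i), with $t_k=\alpha_k/\delta_k$ for large $k$, gives $M_n(\rho_{k-1}^2)\to0$. Since $\rho_k\le3\rho_{k-1}+O(\alpha_k)$, Lemma 3.5(a) applies. □

**Theorem 3.7.** *Let $\{\alpha_n\}$ satisfy (2), let $0<a\le\lambda_n\le\lambda_*$, and let $0<\inf_n\beta_n\le\sup_n\beta_n<1$. Let $\widetilde M_n$ be the means formed from $\tilde\alpha_n=(1-\beta_n)\alpha_n$. If $u$ is relatively compact and $\widetilde M_n(u_k)\to\bar u$, then every sequence generated by (5) converges strongly to $P_\Omega\bar u$.*

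**Proof.** We use the coefficients $\tilde\alpha_n$, which satisfy (2), and put $S=S_{\lambda_*}$. We have $x_n=\tilde\alpha_nu_n+(1-\tilde\alpha_n)y_n$, where

$$y_n=t_nx_{n-1}+(1-t_n)S_{\lambda_n}x_{n-1},\qquad t_n=\frac{\beta_n}{1-\tilde\alpha_n}\in(0,1].$$

For $p\in\Omega$, Lemma 2.5(i) gives

$$\|y_n-p\|^2\le\|x_{n-1}-p\|^2-t_n(1-t_n)(a/\lambda_*)^2\rho_{n-1}^2 .$$

So $\{x_n\}$ is bounded by (6), and $\|x_n-y_n\|=O(\tilde\alpha_n)$. Since $\liminf_nt_n(1-t_n)>0$, Lemma 2.1(ii) shows that $\{\rho_{n-1}^2\}$ is light. Moreover,

$$\rho_n\le\rho_{n-1}+2\|x_n-x_{n-1}\|\le5\rho_{n-1}+O(\tilde\alpha_n).$$

Hence $\widetilde M_n(\rho_k^2)\to0$, and Lemma 3.5(a) applies. □

The mean conditions in Theorems 3.6 and 3.7 cannot be weakened. Indeed, for $B=0$ and $T=I$, the iterates differ from the corresponding means by a null sequence. Exact conditions of this averaging type are known for the noise in stochastic approximation; see [17]. We now show that the Fourier conditions are exact as well.

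**Theorem 3.8.** *Let $\dim H\ge2$ and $x_0\in H$. Let $\{\alpha_n\}$ satisfy (2) and (3), and let $u$ be relatively compact. Let $S$ range over the nonexpansive self-mappings of $H$ with a fixed point, and define $\{x_n\}$ by (1).*

(i) *$u$ is a Hartman sequence if and only if, for every $S$, there is $y\in H$ with $\|x_n-S^ny\|\to0$.*

(ii) *$u$ is nonresonant if and only if $\{x_n\}$ converges strongly for every $S$.*

**Proof.** The direct implications follow from Theorem 3.3, and from Theorem 3.6(ii) with $A=I$, $B=0$, $T=S$ and $\lambda_n=1$.

For the converses, let $f$ be a unit vector. Identify a plane $L\ni f$ isometrically with $\mathbb C$ so that $f=1$. For $S=e^{i\theta}P_L$, we have

$$e^{-in\theta}P_Lx_n=M_n(e^{-ik\theta}P_Lu_k)+q_{n,0}P_Lx_0 .$$

In (i), the left side tends to $P_Ly$. In (ii), it converges for $\theta=0$. For $\theta\ne0$ it tends to zero, because the limit of $\{x_n\}$ lies in $F(S)=\{0\}$.

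Combining $\theta$ and $-\theta$, we see that $\langle u_k,f\rangle=\operatorname{Re}P_Lu_k$ is a Hartman sequence in case (i) and is nonresonant in case (ii). These properties pass to $u$ by uniform finite rank approximation. □

**Remark 3.9.** Relative compactness cannot be replaced by boundedness in Theorem 3.3. Let $\{f_k\}$ be the standard basis of $\ell^2(\mathbb Z)$, let $S$ be the shift $Sf_k=f_{k+1}$, and take $u_n=f_n$ and $x_0=f_0$. Then $\|M_n(e^{-ik\theta}u_k)\|^2\le M_n(\alpha_k)\to0$, so $\Pi_Su=0$. However, $x_n=f_n$.

**Remark 3.10.** The third method of [1] is given by $C_1=H_1$ and

$$C_{n+1}=\{y\in C_n:\|S_{\lambda_n}x_n-y\|\le\|x_n-y\|\},\qquad x_{n+1}=P_{C_{n+1}}u_{n+1}.$$

It does not average the anchors. If $a\le\lambda_n\le\lambda_*$ and $u$ is relatively compact, the argument of [1] shows that $\|x_n-P_\Omega u_n\|\to0$. Indeed, let $u_{n_i}\to v$ and $C=\bigcap_nC_n\supset\Omega$. By [1, Lemma 2.6], $x_{n_i}\to P_Cv$. The definition of $C_{n_i+1}$ then gives $S_{\lambda_{n_i}}x_{n_i}\to P_Cv$. Lemma 2.5(i) yields $P_Cv\in\Omega$, so $P_Cv=P_\Omega v$. Thus the three methods, which agree for convergent anchors, compute different objects for oscillating ones.

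## 4. Applications

Let $\sigma$ be an ergodic measure preserving transformation of a probability space $(X,\Sigma,\mathbb P)$. We recall the theorem of Wiener and Wintner [18]; see also [2].

**Lemma 4.1 ([2, 18]).** *Let $f\in L^1(X;\mathbb R)$. For almost every $\omega$, the averages $\frac1n\sum_{k=1}^ne^{-ik\theta}f(\sigma^k\omega)$ converge for all $\theta\in\mathbb T$. If $\sigma$ is weakly mixing, then for almost every $\omega$ the limit is $\int f\,d\mathbb P$ for $\theta=0$ and is zero for all $\theta\ne0$.*

Our results give the following nonlinear version. The anchors need not be bounded here.

**Theorem 4.2.** *Let $\sigma$ be ergodic, let $g:X\to H$ be Bochner integrable, and let $\alpha_n=1/n$. There is a set $X_0$ of full measure such that the following hold for every $\omega\in X_0$, with $u_n=g(\sigma^n\omega)$.*

(i) *$u$ is a Hartman sequence. For every nonexpansive $S:H\to H$ with a fixed point, the sequence*

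$$x_n=\frac1n\,g(\sigma^n\omega)+\Big(1-\frac1n\Big)Sx_{n-1}$$

*satisfies $\|x_n-(\Pi_Su)_n\|\to0$.*

(ii) *If $\sigma$ is weakly mixing, then $x_n\to P_{F(S)}\int g\,d\mathbb P$ for every such $S$. More generally, (4) converges strongly to $P_\Omega\int g\,d\mathbb P$ for every generalized split feasibility problem with $H_1=H$ and $\Omega\ne\emptyset$, and for all step sizes $0<a\le\lambda_n\le\lambda_*$.*

**Proof.** Choose simple functions $g_j$ with $\varepsilon_j=\int\|g-g_j\|\,d\mathbb P\to0$. Apply Lemma 4.1 to the indicator functions of the level sets of all $g_j$, and apply Birkhoff's theorem to all $\|g-g_j\|$. Let $X_0$ be the intersection of the resulting countably many sets of full measure.

Fix $\omega\in X_0$ and put $u^j_n=g_j(\sigma^n\omega)$. Then $u^j$ is a Hartman sequence with finite range, and $M_n(\|u_k-u_k^j\|)\to\varepsilon_j$. Hence $u$ is a Hartman sequence.

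Given $S$, let $\{x^j_n\}$ be the iterates with anchors $u^j$ and the same initial point. By (6) and (10),

$$\limsup_{n\to\infty}\|x_n-x_n^j\|\le\varepsilon_j,\qquad\|\Pi_Su-\Pi_Su^j\|_\infty\le\varepsilon_j .$$

Theorem 3.3, applied to $u^j$, gives $\limsup_n\|x_n-(\Pi_Su)_n\|\le2\varepsilon_j$. This proves (i).

The first of the two displayed estimates also holds for (4), which includes (1). If $\sigma$ is weakly mixing, then $u^j$ is nonresonant, and Theorem 3.6(ii) gives $x^j_n\to P_\Omega\int g_j\,d\mathbb P$. Thus $\limsup_n\|x_n-P_\Omega\int g\,d\mathbb P\|\le2\varepsilon_j$, which proves (ii). □

For rotations of the plane, part (i) is the Wiener–Wintner theorem. For constant $g$, it is Wittmann's theorem with $\alpha_n=1/n$. Since $X_0$ depends only on $g$ and $\sigma$, the mapping and the step sizes may be chosen with knowledge of the entire sample path.

Weak mixing is necessary for (ii) to hold for all $g$ when $H=\mathbb C$. Without it, there is an eigenfunction $g$ with $|g|=1$ and eigenvalue $e^{i\theta}\ne1$. For $Sx=e^{i\theta}x$, we then get $x_n=e^{in\theta}g(\omega)$ almost surely.

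Theorem 3.6(ii) also covers deterministic anchors. Let $\alpha_n=1/n$ and $u_n=\bar u+c_nv$, where $c_n$ is the Möbius function. Davenport [10] proved that $\sum_{k\le n}c_ke^{ik\theta}=o(n)$ for every $\theta$. Hence (4) converges to $P_\Omega\bar u$, although for $v\ne0$ the errors $c_nv/n$ are neither absolutely summable nor $o(\alpha_n)$.

We finish with anchors that are taken cyclically from a finite list.

**Theorem 4.3.** *Let $S:H\to H$ be nonexpansive with $F(S)\ne\emptyset$, and let $\{\alpha_n\}$ satisfy (2) and (3). Suppose that $u_{n+m}=u_n$ for some $m\in\mathbb N$ and all $n$. Then (1) satisfies $\|x_n-S^ny_0\|\to0$, where $y_0$ is the unique minimizer of $\sum_{k=1}^m\|u_k-S^ky\|^2$ over $y\in F(S^m)$.*

**Proof.** The sequence $u$ is a trigonometric polynomial, so Theorem 3.3 applies. By (7), the functional $\Phi$ is invariant under the shift by $m$. Its unique minimizer $\Pi_Su$ is therefore $m$-periodic. The $m$-periodic orbits are those of the points $y\in F(S^m)$. On them, $m\Phi$ differs from the stated sum by a constant. □

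Averaging the iterates afterwards does not in general recover the projection of the mean anchor. In $\mathbb R^2$, let $K=\{(s,t):t\ge|s|\}$, $U(s,t)=(-s,t)$, $S=UP_K$ and $u_n=((-1)^n,0)$. The mean anchor is the origin, which is a fixed point of $S$. Since $F(S^2)=K$, Theorem 4.3 gives

$$x_n-\big((-1)^n/2,\ 1/2\big)\to0 .$$

Thus the means of the iterates converge to a different fixed point, $(0,1/2)$.
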